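# THE PRICE OF DIFFERENTIABILITY IN EXACT REGULARIZATION OF LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedlander showed that exact regularization of a linear program (LP) does not need a differentiable regularization function. We determine how much this freedom can gain when the feasible set is a polytope in $\mathbb R^n$ and the function may depend on the constraints but not on the cost. Consider 1-strongly convex functions and a cost drawn uniformly from the unit sphere. Every such function can be replaced by a smooth one whose exactness threshold is, in distribution and up to a factor arbitrarily close to 1, at least the original threshold times an independent Beta$(1,n-1)$ variable, which has mean $1/n$. In every dimension $n\ge2$, this comparison is tight to any prescribed accuracy on polytopes arbitrarily close to any given one. A loss of order $n$ already occurs with $O(n\log n)$ inequalities. We also consider sparsity. On every bounded LP in standard form, some convex function selects a sparsest solution for every cost. In contrast, for each $m\ge3$ we give a system of $m$ equations on which every differentiable convex function retains, for some cost, a solution with at least $m$ nonzeros although two suffice. For strictly convex functions and a family of random costs on this system, we find the best possible success probability exactly.

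**Key words.** linear programming, exact regularization, nondifferentiable functions, lower bounds, sparse solutions

## 1. Introduction.

Let $\mathcal X\subset\mathbb R^n$ be a polytope. We study the LP

$$\text{(P)}\qquad \underset{x}{\text{minimize}}\ \ c^Tx\quad\text{subject to}\quad x\in\mathcal X$$

together with its regularization by a convex function $\phi$,

$$\text{(P}_\delta)\qquad \underset{x}{\text{minimize}}\ \ c^Tx+\delta\phi(x)\quad\text{subject to}\quad x\in\mathcal X .$$

The regularization is *exact* when all solutions of (P$_\delta$) solve (P). Mangasarian and Meyer [MM79, Theorem 1] proved exactness for small $\delta$ and differentiable $\phi$; their paper also has results on convex and Lipschitz perturbations. Friedlander [Fri05] extended that theorem to all convex $\phi$ with compact level sets, and used the extension to look for sparse solutions of degenerate LPs.

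We ask how much can be gained from this larger class of functions. Since a polytope has finitely many vertices, one might expect that the kinks of $\phi$ can be rounded off at negligible cost. We show that this is false, and we determine the worst-case loss.

Throughout, $\phi$ may be designed with complete knowledge of $\mathcal X$, but it is fixed before $c$ is known. This is the situation when many objectives share one set of constraints. Some such restriction is needed, because a function that depends on $c$ can simply encode the desired solution.

Our first measure of quality is the threshold $\bar\delta_\phi(c)$ up to which regularization is exact. We fix the scale by requiring $\phi$ to be 1-strongly convex. The solution of (P$_\delta$) is then a $(1/\delta)$-Lipschitz function of $c$, so the threshold measures how much stability is available without error. For a uniformly random unit cost, we prove in §3 that the worst-case effect of requiring differentiability is

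$$\bar\delta_\phi\ \longmapsto\ \beta\,\bar\delta_\phi,\qquad \beta\sim\text{Beta}(1,n-1),\qquad \mathbb E\beta=1/n,$$

with $\beta$ independent of $c$. Theorem 3.1 makes this precise in both directions. Theorem 3.2 gives an LP with $O(n\log n)$ inequalities on which a separable, piecewise-quadratic function beats every differentiable function by a factor of order $n$.

Our second measure is the sparsity of the selected solution. In §4 we show that, with $m$ equations, differentiable functions cannot guarantee fewer than the $m$ nonzeros of a basic solution, even when a solution with two nonzeros exists. Nondifferentiable functions can always select a sparsest solution. The lower bound extends to functions whose subdifferentials have dimension at most $n/2-m$.

Earlier work on thresholds analyzes a given function. Friedlander and Tseng [FT07] characterize exactness for convex programs by a Lagrange multiplier. González-Sanz and Nutz [GN24] give a formula for the threshold of quadratic regularization. The closest work is that of Friedlander, Kubal, Plan, and Scott [FKPS25], who bound the probability of exactness for Gaussian costs. We use their description of this probability by shifted normal cones. Their estimates depend on the gradients or subgradients of the chosen function, whereas our impossibility results hold for all differentiable choices at once. Optimization over regularization functions has been studied for inverse problems [TGV21, LOSC22], with different criteria. We know of no earlier quantitative separation of the differentiable and nondifferentiable classes in exact regularization.

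## 2. Preliminaries.

We work under two standing assumptions.

ASSUMPTION 2.1 (Bounded feasible set). *The set $\mathcal X\subset\mathbb R^n$ is a nonempty polytope, and $n\ge2$.*

ASSUMPTION 2.2 (Regularization functions). *Every regularization function is finite and convex on $\mathbb R^n$, has compact level sets, and does not depend on $c$.*

Let $\mathcal S$ be the solution set of (P), and let $\mathcal S_\phi$ be the set of minimizers of $\phi$ over $\mathcal S$. By [Fri05, Theorem 3.1], $\mathcal S_\phi$ is the solution set of (P$_\delta$) for all sufficiently small $\delta>0$.

We write $\|\cdot\|$ for the two-norm and $t_+=\max\{t,0\}$. A function $\phi$ is *normalized* if $\phi-\frac12\|\cdot\|^2$ is convex. The *cost cone* of a vertex $v$ is

$$K_v=\{c\mid c^T(x-v)\ge0\ \text{ for all } x\in\mathcal X\}.$$

The interiors of these cones are disjoint and cover almost all of $\mathbb R^n$.

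Let $\phi$ be normalized and let $c\in\operatorname{int}K_v$. For $\mu\ge0$, the vertex $v$ minimizes $\phi(x)+\mu c^Tx$ over $\mathcal X$ if and only if

$$\mu\ \ge\ \mu_\phi(c):=\sup_{x\in\mathcal X\setminus\{v\}}\frac{(\phi(v)-\phi(x))_+}{c^T(x-v)},$$

where an empty supremum is zero. The threshold is $\bar\delta_\phi(c):=1/\mu_\phi(c)\in(0,\infty]$. It is positively homogeneous in $c$. For $\delta>0$, problem (P$_\delta$) has a unique solution, and

$$\text{(P}_\delta)\text{ is exact}\iff\delta\le\bar\delta_\phi(c)\iff c+\delta g\in K_v\ \text{ for some } g\in\partial\phi(v).\tag{2.1}$$

Two elementary lemmas are needed. The first is a strongly convex form of Afriat's construction [Afr67], smoothed by convolution as in Chiappori and Rochet [CR87].

LEMMA 2.3. *Suppose that finitely many points $v_i$, vectors $g_i$, and numbers $h_i$ satisfy*

$$h_j>h_i+g_i^T(v_j-v_i)+\tfrac12\|v_j-v_i\|^2\qquad\text{for all } i\ne j.\tag{2.2}$$

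*Then there is a normalized $C^\infty$ function $\psi$ with $\nabla\psi(v_i)=g_i$ for all $i$.*

*Proof.* Let $q_i(x)=h_i+g_i^T(x-v_i)+\frac12\|x-v_i\|^2$. The function $\max_iq_i$ is normalized, and by (2.2) it equals $q_i$ near $v_i$. Convolve it with a smooth, even probability density of sufficiently small support. The result is normalized and $C^\infty$, and near $v_i$ it differs from $q_i$ by a constant. □

The second is a spherical counterpart of the Gaussian estimates for shifted cones in [FKPS25, Theorem 1.3]. Let $\mathbb S$ be the unit sphere. For $F\subset\mathbb R^n$, let $\sigma(F)$ be the uniform probability of $F\cap\mathbb S$.

LEMMA 2.4. *Let $K$ be a closed convex cone, and let $p\in\mathbb R^n$.*

(a) *We have $\sigma(p+K)\ge(1-\|p\|)_+^{n-1}\sigma(K)$.*

(b) *Suppose that $K\cap\mathbb S$ has diameter at most $\alpha\le1$ and that $E=\mathbb S\cap K\cap(p+K)$ is nonempty. Let $r=\max_{c\in E}\|c-p\|$ and $\tau=(1-r)_+$. Then*

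$$\sigma(E)\le\big((1-\tau)^{n-1}+\alpha^2\big)\sigma(K).$$

*Proof.* The radial projection $\pi(c)=(c-p)/\|c-p\|$ from $\mathbb S\setminus\{p\}$ to $\mathbb S$ has Jacobian $|c^T\pi(c)|/\|c-p\|^{n-1}$.

For (a), we may assume $\|p\|<1$. Then $\pi$ maps $\mathbb S\cap(p+K)$ bijectively onto $\mathbb S\cap K$, with Jacobian at most $(1-\|p\|)^{-(n-1)}$.

For (b), we may assume $r>0$. If $c\in E\setminus\{p\}$, then $c$ and $\pi(c)$ both lie in $K\cap\mathbb S$, so $c^T\pi(c)\ge1-\alpha^2/2>0$. If a line meets $\mathbb S$ twice, the two intersection points have opposite inner products with its direction. Hence $\pi$ is injective on $E\setminus\{p\}$, and

$$\sigma(K)\ge(1-\alpha^2/2)\,r^{-(n-1)}\sigma(E).$$

Combine this with $\sigma(E)\le\sigma(K)$ and $(1-\alpha^2/2)^{-1}\le1+\alpha^2$. □

## 3. Main result.

In the theorems of this section, $c$ is uniform on $\mathbb S$. Let $\beta$ be independent of $c$, with $\Pr(\beta\ge\tau)=(1-\tau)^{n-1}$ for $\tau\in[0,1]$. Then

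$$\Pr(\beta\bar\delta_\phi\ge\delta)=\mathbb E\,\big(1-\delta\mu_\phi(c)\big)_+^{n-1}.\tag{3.1}$$

THEOREM 3.1. *Let $\eta\in(0,1)$.*

(a) *For every polytope $\mathcal X$ and every normalized $\phi$, there is a normalized $C^\infty$ function $\psi$ such that*

$$\Pr(\bar\delta_\psi\ge\delta)\ \ge\ \Pr\big(\beta\bar\delta_\phi\ge(1+\eta)\delta\big)\qquad\text{for all }\delta>0.$$

(b) *Within Hausdorff distance $\eta$ of every polytope $\mathcal B\subset\mathbb R^n$ there is a polytope $\mathcal X$ with the following property. For every $\delta\in(0,1/\eta]$ and every normalized differentiable $\psi$, there is a normalized $\phi$ such that*

$$\Pr(\bar\delta_\psi\ge\delta)\ \le\ \Pr(\beta\bar\delta_\phi\ge\delta)+\eta.$$

*Proof.* We treat the two parts in turn.

*Part* (a). For each vertex $v$, let $\mu_v$ be the infimum of $\mu_\phi$ over $\mathbb S\cap\operatorname{int}K_v$. Put $\lambda_v=(1+\eta)\mu_v$ and $h_v=\phi(v)$.

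If $\mu_v>0$, choose a unit vector $c_v\in\operatorname{int}K_v$ with $\mu_\phi(c_v)<\lambda_v$, and set $g_v=-\lambda_vc_v$. The vertex $v$ minimizes the normalized function $\phi(x)+\mu_\phi(c_v)c_v^Tx$ over $\mathcal X$. Thus every other vertex $v'$ satisfies

$$\phi(v')-\phi(v)-\tfrac12\|v'-v\|^2\ \ge\ -\mu_\phi(c_v)\,c_v^T(v'-v)\ >\ g_v^T(v'-v).$$

If $\mu_v=0$, then $v$ minimizes $\phi$ over $\mathcal X$, and the weak form of this inequality holds with $g_v=0$. There is at most one such vertex. Lowering its value $h_v$ slightly makes all the inequalities (2.2) strict.

Let $\psi$ be given by Lemma 2.3. Since $-\delta g_v\in K_v$, we have $-\delta g_v+K_v\subseteq K_v$. By (2.1), $\psi$ is exact at $\delta$ for almost every cost in this shifted cone. Lemma 2.4(a) gives

$$\Pr(\bar\delta_\psi\ge\delta)\ge\sum_v\sigma(K_v)(1-\delta\lambda_v)_+^{n-1}.$$

On $\mathbb S\cap\operatorname{int}K_v$ we have $\lambda_v\le(1+\eta)\mu_\phi(c)$, so the claim follows from (3.1).

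*Part* (b). We replace each vertex of $\mathcal B$ by a small cluster of vertices with narrow cost cones.

Call a unit cost $c$ *$\theta$-sharp* for a polytope if some vertex $u$ satisfies $c^T(u'-u)\ge\theta\|u'-u\|$ for all vertices $u'$. Almost every cost is $\theta$-sharp for some $\theta>0$. Choose $\theta_1\in(0,1]$ so that $c$ is $\theta_1$-sharp for $\mathcal B$ with probability at least $1-\eta/4$, and put

$$\kappa=\eta/(4n),\qquad\alpha=\kappa\theta_1/4.$$

Let $\mathcal Q$ be the convex hull of a finite $(\alpha/2)$-net of $\mathbb S$. Every unit cost minimized at a vertex $q$ of $\mathcal Q$ lies within $\alpha/2$ of $-q$. Choose $\theta_2\in(0,1]$ so that $c$ is $\theta_2$-sharp for $\mathcal Q$ with probability at least $1-\eta/4$. Call $c$ *good* if both sharpness conditions hold.

Let $\ell$ be the least distance between two vertices of $\mathcal B$, or $\ell=1$ if $\mathcal B$ is a point. Define

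$$\epsilon=\min\{\kappa\theta_1\ell/24,\ \kappa\theta_2\eta\},\qquad\mathcal X=\mathcal B+\epsilon\mathcal Q.$$

The Hausdorff distance between $\mathcal X$ and $\mathcal B$ is at most $\epsilon\le\eta$. Each vertex of $\mathcal X$ has a unique form $v=u+\epsilon q$, with $u$ and $q$ vertices of $\mathcal B$ and $\mathcal Q$. We say that $v$ belongs to *cluster* $u$. The cone $K_v$ is the intersection of the cost cones of $u$ and $q$, so $K_v\cap\mathbb S$ has diameter at most $\alpha$.

Now fix $\delta$ and $\psi$, and let

$$p_v=-\delta\nabla\psi(v),\qquad E_v=\mathbb S\cap K_v\cap(p_v+K_v).$$

Call $v$ *live* if $E_v\neq\emptyset$. For live $v$, let $r_v$ and $\tau_v$ be as in Lemma 2.4(b). That lemma and (2.1) give

$$\Pr(\bar\delta_\psi\ge\delta)\le\sum_{v\text{ live}}\sigma(K_v)(1-\tau_v)^{n-1}+\alpha^2.\tag{3.2}$$

For live $v$ there are unit vectors $c',c''\in K_v$ with $c''-p_v=r_vc'$. Equivalently,

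$$p_v=(c''-c')+(1-r_v)c'.$$

Since $c'^T(x-v)\ge0$ on $\mathcal X$, it follows for every $x\in\mathcal X$ and every unit $c\in K_v$ that

$$p_v^T(x-v)\le\alpha\|x-v\|+\tau_vc'^T(x-v)\le2\alpha\|x-v\|+\tau_vc^T(x-v).$$

Because $\psi$ is normalized, we obtain

$$\delta\big(\psi(x)-\psi(v)-\tfrac12\|x-v\|^2\big)\ \ge\ -\tau_vc^T(x-v)-2\alpha\|x-v\|.\tag{3.3}$$

For each cluster $u$ that contains a live vertex, let $h_u$ be the least value of $\psi$ on its live vertices. A cluster has diameter at most $2\epsilon$. Hence (3.3) shows that every live $v$ in cluster $u$ satisfies

$$h_u\le\psi(v)\le h_u+6\epsilon/\delta.\tag{3.4}$$

We next build $\phi$. For each good cost $c$ whose optimal vertex $v=u+\epsilon q$ is live, define

$$\phi_c(x)=h_u-\frac{\tau_v+\kappa}{\delta}\,c^T(x-v)+\tfrac12\|x-v\|^2.$$

We claim that $\phi_c(v')\le h_{u'}$ for every live vertex $v'$, where $u'$ is its cluster.

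*Case 1: $u'=u$.* Sharpness for $\mathcal Q$ and the bound $\delta\le1/\eta$ give

$$(\kappa/\delta)\,c^T(v'-v)\ge\kappa\eta\theta_2\|v'-v\|\ge\epsilon\|v'-v\|\ge\tfrac12\|v'-v\|^2,$$

as required.

*Case 2: $u'\ne u$.* Here $c^T(v'-v)\ge\theta_1\|u'-u\|$ and $\|v'-v\|\le\frac32\|u'-u\|$. By (3.3) and (3.4),

$$\delta\big(h_{u'}-\phi_c(v')\big)\ \ge\ \kappa c^T(v'-v)-2\alpha\|v'-v\|-6\epsilon\ \ge\ \tfrac14\kappa\theta_1\ell-6\epsilon\ \ge\ 0.$$

Let $\phi=\sup_c\phi_c$. (If the family is empty, any normalized $\phi$ will do.) The coefficients in this family are bounded, so $\phi$ is finite and normalized. For each $c$ in the family, the claim gives $\phi(v)=\phi_c(v)$. Hence $-(\tau_v+\kappa)c/\delta\in\partial\phi(v)$, and so $\delta\mu_\phi(c)\le\tau_v+\kappa$.

The costs that are not good have probability at most $\eta/2$. Therefore (3.1) yields

$$\begin{aligned}\Pr(\beta\bar\delta_\phi\ge\delta)&\ge\sum_{v\text{ live}}\sigma(K_v)(1-\tau_v-\kappa)_+^{n-1}-\eta/2\\&\ge\sum_{v\text{ live}}\sigma(K_v)(1-\tau_v)^{n-1}-n\kappa-\eta/2.\end{aligned}$$

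Compare this with (3.2), using $n\kappa=\eta/4$ and $\alpha^2\le\eta/4$. □

Letting the parameter in part (a) tend to zero shows that, on the polytopes of part (b) and for $\delta\le1/\eta$,

$$\sup_\phi\Pr(\beta\bar\delta_\phi\ge\delta)\ \le\sup_{\psi\text{ differentiable}}\Pr(\bar\delta_\psi\ge\delta)\ \le\ \sup_\phi\Pr(\beta\bar\delta_\phi\ge\delta)+\eta.$$

All suprema are over normalized functions, and the first inequality holds on every polytope.

Part (a) with $\eta=1/n$ also has a simple consequence. If $\phi$ is exact at $\delta$ with probability $p$, then some smooth $\psi$ is exact at $\tau\delta/n$ with probability at least $(1-\tau)p$, for every $\tau\in(0,1)$. The next theorem shows that this factor $n$ is necessary even when the LP has few constraints.

THEOREM 3.2. *For every $\eta\in(0,1)$ there is a constant $C$ such that the following holds for all sufficiently large $n$. There are a polytope $\mathcal X\subset\mathbb R^n$, defined by at most $Cn\log n$ linear constraints, and a normalized, separable, piecewise-quadratic $\phi$ with*

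$$\Pr\big(\bar\delta_\phi\ge C^{-1}n^{-1/2}\big)\ge1-\eta,$$

*while every normalized differentiable $\psi$ satisfies*

$$\Pr\big(\bar\delta_\psi\ge Cn^{-3/2}\big)\le\eta.$$

*Proof.* Put $\eta_0=\eta/5$. Choose an integer $J$ with $2^{-J}\le\eta_0$. Choose $\theta\in(0,1)$ so that, with probability at least $1-\eta_0$, $J$ independent standard normal variables all have absolute value in $[\theta,1/\theta]$. Choose $\Gamma$ with $\exp(-\theta\Gamma/(4e))\le\eta_0$. These constants depend only on $\eta$.

*Step 1: The polytope.* Let $k$ be the largest integer with $J(2k+1)\le n$. Define

$$Z=2\sqrt{\log k},\qquad L=\lceil9Z^2/\theta^2\rceil,\qquad a_l=\frac{l\theta}{4Z},\qquad f(\xi)=\max_{l=-L,\dots,L}\big(a_l\xi-\tfrac12a_l^2\big).$$

The function $f$ is nonnegative. Its kinks are the points $\xi_l=(a_l+a_{l+1})/2$ for $-L\le l<L$, and $\partial f(\xi_l)=[a_l,a_{l+1}]$.

Let $\mathcal Y$ be the set of $(t,w,y)\in\mathbb R\times\mathbb R^k\times\mathbb R^k$ that satisfy

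$$|t|+k\epsilon f(w_i/\epsilon)\le1+ky_i/\epsilon\quad(i=1,\dots,k),\qquad\sum_iy_i=0.\tag{3.5}$$

Averaging the inequalities bounds $t$ and $w$, and then $y$ is bounded as well. Let $\mathcal X$ be the product of $J$ copies of $\mathcal Y$, called *blocks*, with any remaining variables fixed at zero. This takes $O(n\log n)$ linear constraints.

The number $\epsilon>0$ will be sufficiently small in terms of $n$ and $\eta$. The constants in the $O(\epsilon)$ terms below depend only on $n$ and $\eta$.

Fix a sign $s=\pm1$ and indices $l_1,\dots,l_k$. Let $v\in\mathcal Y$ be the point with

$$w_i=\epsilon\xi_{l_i},\qquad t=s\Big(1-\epsilon\sum_if(\xi_{l_i})\Big),$$

and with equality throughout (3.5). We call $v$ a *tip* of sign $s$. It equals $(s,0,0)+O(\epsilon)$. The linear inequalities active at $v$ are

$$(1-st)/k-aw_i+\tfrac12\epsilon a^2+y_i/\epsilon\ge0,\qquad a\in\{a_{l_i},a_{l_i+1}\},\quad i=1,\dots,k.\tag{3.6}$$

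A cost $c=(c_t,c_w,c_y)$ is minimized at $v$ exactly when it is a nonnegative combination of their gradients plus a multiple of the gradient of $\sum_iy_i$. The two multipliers for index $i$ must then sum to

$$r_i(c)=-sc_t+\epsilon\Big(c_{y,i}-\frac1k\sum_jc_{y,j}\Big).$$

It follows that

$$K_v=\{c\mid a_{l_i}r_i(c)\le-c_{w,i}\le a_{l_i+1}r_i(c),\ \ i=1,\dots,k\}.\tag{3.7}$$

This cone has nonempty interior, so $v$ is a vertex.

A tip $v'=(t',w',y')$ of the opposite sign has slack at least $2|t'|/k$ in each inequality (3.6). Since $\sum_ir_i(c)=-ksc_t$, we obtain

$$c^T(v'-v)\ge-2|t'|\,s\,c_t\qquad\text{for all }c\in K_v.\tag{3.8}$$

A tip of $\mathcal X$ consists of one tip from each block, and it has a vector of $J$ signs.

Until Step 4, let $c$ be standard Gaussian. Let $G$ be the set of costs such that, in every block, $\theta\le|c_t|\le1/\theta$ and all other entries have absolute value at most $Z$. For large $n$,

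$$\Pr(G)\ge1-\eta_0-4J/k\ge1-2\eta_0.$$

Let $c\in G$, and take $s=-\operatorname{sign}c_t$ in each block. For small $\epsilon$ we have $r_i(c)\in[\theta/2,2/\theta]$. Because $a_L>2Z/\theta$, formula (3.7) shows that $c$ is minimized at a tip with these signs.

*Step 2: A nondifferentiable function.* Let

$$\phi(x)=\tfrac12\|x\|^2+\epsilon\sum f(w_i/\epsilon),$$

where the sum runs over all $w$-variables, and let $\delta=\theta/2$. Fix $c\in G$ such that none of the ratios $\zeta_i=-c_{w,i}/|c_t|$ equals any $a_l$. This excludes only a null set.

For small $\epsilon$, the optimal tip $v$ of each block satisfies $a_{l_i}<\zeta_i<a_{l_i+1}$. Thus $g=v+(0,\zeta,0)$ is a subgradient for that block. As $\epsilon\to0$, the vector $c'=c+\delta g$ satisfies

$$r_i(c')\to|c_t|-\delta>0,\qquad-c'_{w,i}\to(|c_t|-\delta)\zeta_i.$$

By (3.7), $c'\in K_v$ for all small $\epsilon$. Now (2.1) and Fatou's lemma give $\Pr(\bar\delta_\phi\ge\theta/2)\ge1-3\eta_0$ once $\epsilon$ is small enough.

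*Step 3: Differentiable functions.* Let $\delta=\Gamma/k$, and let $\psi$ be normalized and differentiable. Call a tip $v$ of $\mathcal X$ *live* if some $c\in G\cap K_v$ has $c'=c+\delta\nabla\psi(v)\in K_v$. In each block, define the outward slope $\rho=s\,(\partial\psi/\partial t)(v)$. Call $v$ *flat* if $\rho\le1/2$ in every block.

We claim that all live flat tips have the same sign vector. Let $v$ and $v'$ be two of them whose signs differ in $d\ge1$ blocks. With $c$ and $c'$ as above for $v$, write

$$\delta\nabla\psi(v)^T(v'-v)=c'^T(v'-v)-c^T(v'-v).$$

A block where the signs agree contributes at least $-O(\epsilon)$, because $c'\in K_v$ and $c\in G$. By (3.8), a block where they differ contributes at least

$$-2|t'|\delta\rho-O(\epsilon)\ge-\delta-O(\epsilon).$$

Adding the same estimate with $v$ and $v'$ exchanged gives

$$(\nabla\psi(v')-\nabla\psi(v))^T(v'-v)\le2d+O(\epsilon).$$

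Strong convexity makes the left-hand side at least $\|v'-v\|^2\ge4d-O(\epsilon)$. For small $\epsilon$, chosen independently of $\psi$, this is a contradiction. The claim follows. The one exceptional sign vector, if there is one, occurs with probability $2^{-J}\le\eta_0$.

Now condition on all entries $c_t$ and $c_y$, assuming that they obey the bounds defining $G$ and give a nonexceptional sign vector. By (3.7), the cones of the tips with this sign vector cut out boxes with disjoint interiors in the remaining coordinates $c_w$.

Consider a box that contains a cost $c\in G$ with $c'=c+\delta\nabla\psi(v)\in K_v$, where $v$ is the tip of the box. Then $v$ is live and not flat, so $\rho>1/2$ in some block. In that block, the numbers $r_i(c)$ and $r_i(c')\ge0$ do not depend on $c_w$, and

$$\sum_i\big(r_i(c)-r_i(c')\big)=k\delta\rho>\Gamma/2.$$

Hence the numbers $\tau_i=(1-r_i(c')/r_i(c))_+$ satisfy $\sum_i\tau_i\ge\theta\Gamma/4$.

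By (3.7), exactness confines $c_{w,i}$ to at most a fraction $1-\tau_i$ of the corresponding side of the box. This side has length at most $1/(2Z)$ and meets $[-Z,Z]$. The Gaussian density therefore varies on it by a factor of at most $e$. The coordinates are independent given the box, so the conditional probability of exactness is at most

$$\prod_i(1-\tau_i/e)\le\exp(-\theta\Gamma/(4e))\le\eta_0.$$

Adding the probabilities of the complement of $G$ and of the exceptional sign vector gives $\Pr(\bar\delta_\psi\ge\Gamma/k)\le4\eta_0$.

*Step 4: Unit costs.* The vector $c/\|c\|$ is uniform on $\mathbb S$. For large $n$, we have $\sqrt n/2\le\|c\|\le2\sqrt n$ with probability at least $1-\eta_0$, and $k\ge n/(3J)$. Both assertions now follow from the homogeneity of the threshold. □

## 4. Sparse solutions.

We turn to degenerate costs and to the standard form

$$\mathcal X=\{x\mid Ax=b,\ x\ge0\},\qquad A\in\mathbb R^{m\times n}.$$

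The experiments in [Fri05, §4] use an interior-point method without crossover. Such a method typically returns a relative interior point of $\mathcal S_\phi$, and these points have the largest support in that set. We therefore judge $\phi$ by the densest point of $\mathcal S_\phi$. A standard convex-envelope argument gives two benchmarks.

PROPOSITION 4.1. *For every bounded $\mathcal X$ in standard form there is a normalized $\phi$ such that, for every $c$, the only point of $\mathcal S_\phi$ is a sparsest solution of (P). There is also a normalized quadratic $\psi$ such that, for every $c$, the only point of $\mathcal S_\psi$ has at most $m$ nonzeros.*

*Proof.* We may assume that $\mathcal X$ has diameter $R>0$. List its vertices $v_1,v_2,\dots$ in order of nondecreasing support size. For $x\in\mathcal X$, let $H(x)$ be the minimum of $\sum_ii\lambda_i$ over all convex combinations $x=\sum_i\lambda_iv_i$. On $\mathcal X$, the function $H$ is a maximum of finitely many affine functions, and we use that formula to extend it to $\mathbb R^n$.

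Let $v_i$ be the first vertex of the face $\mathcal S$. Every representation of a point $x\in\mathcal S$ uses only vertices of $\mathcal S$. An optimal representation therefore gives

$$H(x)\ge i+(1-\lambda_i)\ge H(v_i)+\|x-v_i\|/R.$$

Hence $\phi=MH+\frac12\|\cdot\|^2$ selects $v_i$ whenever $M>R\max_{x\in\mathcal X}\|x\|$. The support of each point of $\mathcal S$ contains the support of some vertex of $\mathcal S$, so $v_i$ is a sparsest solution.

For $\psi$, replace $H$ by a linear function whose values at distinct vertices differ by at least 1. The same argument shows that a vertex is selected, and a vertex has at most $m$ nonzeros. □

We show that no differentiable function improves on the second benchmark in the worst case. Let $N\ge m\ge3$, $n=2N$, and $x=(x^+,x^-)$. Let $D$ be the $(m-1)\times N$ matrix with columns $D_j=(1,j,\dots,j^{m-2})^T$, and consider the constraints

$$D(x^+-x^-)=0,\qquad\sum_{j=1}^N(x_j^++x_j^-)=2,\qquad x\ge0.\tag{4.1}$$

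The points $u_j=(e_j,e_j)$ are feasible and have two nonzeros. Any $m-1$ columns of $D$ are independent, so every feasible point with $x^+\ne x^-$ has at least $m$ nonzeros.

For a nonempty index set $T$, let $\Delta_T=\operatorname{conv}\{u_j\mid j\in T\}$. Given signs $s\in\{+,-\}^N$, let $c(T,s)$ be the cost that equals 1 on the variables $x_j^{-s_j}$ with $j\notin T$, and 0 elsewhere. Its optimal value is zero. Its solution set $\mathcal S(T,s)$ contains $\Delta_T$, and all its other solutions have at least $m$ nonzeros.

We say that $\phi$ has *kink dimension at most $d$* if $\dim\partial\phi(x)\le d$ for all $x\in\mathcal X$. Differentiable functions have kink dimension 0. Put

$$q=m+d-1.$$

The next lemma uses the classical fact that $r$ hyperplanes divide a $k$-dimensional affine space into at most $\sum_{l\le k}\binom rl$ regions [Buc43]. Related counts are used by Cover [Cov65] and, for sparse recovery, by Donoho and Tanner [DT10].

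LEMMA 4.2. *Let $\phi$ have kink dimension at most $d$, let $1\le|T|\le m-1$, and let $a$ be the barycenter of $\Delta_T$. Suppose that $r$ indices $j\notin T$ satisfy*

$$g^T(u_j-a)<0\qquad\text{for all }g\in\partial\phi(a).\tag{4.2}$$

*Then the fraction of sign vectors $s$ for which $a$ minimizes $\phi$ over $\mathcal S(T,s)$ is at most $2^{-r}\sum_{l\le q-|T|}\binom rl$.*

*Proof.* For $g=(g^+,g^-)\in\mathbb R^n$, $y\in\mathbb R^{m-1}$, and $\nu\in\mathbb R$, define the reduced costs

$$z_j^\pm=g_j^\pm\mp D_j^Ty-\nu.$$

The point $a$ minimizes $\phi$ over $\mathcal S(T,s)$ if and only if some triple $(g,y,\nu)$ with $g\in\partial\phi(a)$ satisfies

$$z_j^+=z_j^-=0\quad(j\in T),\qquad z_j^{s_j}\ge0\quad(j\notin T).\tag{4.3}$$

Let $\mathcal A$ be the affine space of triples that satisfy the equations in (4.3) and have $g$ in the affine hull of $\partial\phi(a)$. It does not depend on $s$. Given $g$, these equations determine $\nu$ and impose $|T|$ independent conditions on $y$. Thus $\dim\mathcal A\le q-|T|$.

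For a triple that satisfies (4.3) with $g\in\partial\phi(a)$, we have $2\nu=g^Ta$. Each index in (4.2) then has

$$z_j^++z_j^-=g^T(u_j-a)<0.$$

Since $z_j^{s_j}\ge0$, the difference $z_j^+-z_j^-$ is nonzero and has sign $s_j$. So the restriction of $s$ to these $r$ indices is a strict sign pattern of $r$ fixed affine functions on $\mathcal A$. The bound on the number of regions completes the proof. □

### 4.1. Worst-case costs.

The first result needs no strict convexity. It covers weighted $\ell_1$ norms in particular, since these agree on $\mathcal X$ with differentiable functions.

THEOREM 4.3. *Let $\mathcal X$ be given by (4.1), and let $\phi$ have kink dimension at most $d\le n/2-m$. Then there is a cost $c\in\{0,1\}^n$ such that (P) has a solution with two nonzeros, but $\mathcal S_\phi$ contains a point with at least $m$ nonzeros.*

*Proof.* Let $h=\max_j\phi(u_j)$. Let $T$ be maximal under inclusion among the nonempty sets for which $\phi\equiv h$ on $\Delta_T$.

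*Case 1: $|T|\ge m/2$.* Choose $T'\subseteq T$ with $|T'|=\lceil m/2\rceil\le m-1$. Put cost 1 on all variables $x_j^\pm$ with $j\notin T'$, and cost 0 on the others. Then $\mathcal S=\mathcal S_\phi=\Delta_{T'}$, and the barycenter of this set has at least $m$ nonzeros.

*Case 2: $|T|<m/2$.* Let $a$ be the barycenter of $\Delta_T$, and let $j\notin T$. On $\Delta_{T\cup\{j\}}$, the convex function $\phi$ has maximum $h$ and is not constant. It is therefore less than $h$ at the relative interior point $(a+u_j)/2$. This gives (4.2) for all $j\notin T$.

Since $q<N$, Lemma 4.2 with $r=N-|T|$ yields an $s$ for which $a$ does not minimize $\phi$ over $\mathcal S(T,s)$. For the cost $c(T,s)$, the set $\mathcal S_\phi$ is then disjoint from $\Delta_T$. All of its points have at least $m$ nonzeros. □

### 4.2. Random costs.

For strictly convex functions, failure is typical once $n$ is large compared with $m+d$. Draw $i\in\{1,\dots,N\}$ and $s\in\{+,-\}^N$ uniformly and independently, and let $c=c(\{i\},s)$. Then $u_i$ is the only solution of (P) with fewer than $m$ nonzeros.

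The nondifferentiable function

$$\|x^+-x^-\|_1+\tfrac12\|x\|^2$$

selects $u_i$ for every one of these costs. Indeed, (4.3) holds with $y=0$, $\nu=1$, and $g=u_i+(\zeta,-\zeta)$, where $\zeta_i=0$ and $\zeta_j=\pm1$ has sign $s_j$ for $j\ne i$.

THEOREM 4.4. *For the constraints (4.1) and the random cost above, the maximum of $\Pr(\mathcal S_\phi=\{u_i\})$ over strictly convex $\phi$ of kink dimension at most $d$ is*

$$\frac1N\sum_{r=0}^{N-1}2^{-r}\sum_{l=0}^{m+d-2}\binom rl\ \le\ \frac{4(m+d-1)}{n}.\tag{4.4}$$

*Proof.* We first prove the upper bound. Order the points $u_j$ by increasing value of $\phi$, breaking ties arbitrarily. Suppose that $u_i$ is preceded by $r$ points. By strict convexity, each of them satisfies (4.2) with $a=u_i$. Apply Lemma 4.2 with $T=\{i\}$ and average over $i$. This gives the left-hand side of (4.4). The inequality in (4.4) follows from $\sum_{r\ge0}2^{-r}\binom rl=2$.

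We now construct a function that attains the bound. Call the pair $(i,s)$ *favorable* if there is a monic polynomial $p$ of degree $q$ such that $p(i)=0$ and, for each $j<i$, the value $p(j)$ is nonzero with sign $s_j$.

Such a polynomial exists whenever the sequence $(-s_1,\dots,-s_{i-1},+)$ has at most $q-1$ sign changes. To obtain it, put one root at $i$, one at $j+\frac12$ for each change after position $j$, and the remaining roots at 0. For $r=i-1$, the favorable pairs thus make up a fraction of at least $2^{-r}\sum_{l\le q-1}\binom rl$. It remains to select $u_i$ for every favorable pair.

Fix one polynomial for each favorable pair. Choose $\kappa>0$ smaller than all the resulting values $|p(j)|$ with $j<i$, and choose $\Lambda$ larger than all the values $|p(j)|$ with $j\le N$. For each $i$, define $\omega^i\in\mathbb R^N$ by

$$\omega^i_j=-\kappa\ \ (j<i),\qquad\omega^i_i=0,\qquad\omega^i_j=\Lambda\ \ (j>i).$$

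Let $\gamma_j=j^q$ and $g_i=\lambda_i(\omega^i+\gamma,\ \omega^i-\gamma)$, with $\lambda_i>0$. At the points $u_i$, the inequalities (2.2) read

$$h_j>h_i+2\lambda_i\omega_j^i+2\qquad(j\ne i).$$

They hold if $h_1,\lambda_1,h_2,\lambda_2,\dots$ are chosen in this order, each sufficiently large. Let $\psi$ be given by Lemma 2.3.

Let $F$ be the $d\times N$ matrix with columns $(j^{m-1},\dots,j^{q-1})^T$, and set

$$\phi(x)=\psi(x)+M\|F(x^+-x^-)\|_1.$$

The last term is absent when $d=0$. This function is normalized and has kink dimension at most $d$.

At $u_i$, take $\nu=0$. The multiplier $y$ can supply the coefficients of $p$ of degrees $0,\dots,m-2$. For large $M$, a subgradient of the last term can supply those of degrees $m-1,\dots,q-1$, for each of the finitely many polynomials. The reduced costs then become

$$z_j^\pm=\lambda_i\big(\omega_j^i\pm p(j)\big).$$

These satisfy (4.3) for every favorable pair, so $\phi$ selects $u_i$. □

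## 5. Discussion.

Both separations have the same cause. A differentiable function offers one gradient at a vertex, and that gradient must serve every cost for which the vertex should be selected. A nondifferentiable function can use a different subgradient for each cost. For normalized functions and uniform unit costs, this is worth a factor of order $n$ in the threshold, and no more. For sparsity it can reduce the number of nonzeros from $m$ to two.

Differentiability here refers to the given variables. A polyhedral function can be made linear by adding variables and constraints, and our lower bounds do not apply to such reformulations. The general constructions in Theorem 3.1 and Proposition 4.1 use all the vertices of $\mathcal X$, and we do not claim that they can be computed efficiently. The nondifferentiable functions that exhibit the separations, in Theorem 3.2 and at the start of §4.2, have short explicit formulas.

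We do not know whether the factor $n$ in Theorem 3.2 can occur with only $O(n)$ inequalities, as it would have to for an LP in standard form with all variables regularized. It is also open how the loss in the threshold decreases as the permitted kink dimension grows.
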